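# The Scale Threshold of the Dynamic Haussler Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao and Tao (2026) proved that a class with sequential fat-shattering dimension $d$ at scale $\varepsilon/32$ can be covered to $\ell_p$ accuracy $\varepsilon$ by $(C/\varepsilon)^{pd}$ causal experts, where $C$ depends on neither $p$ nor the horizon. We determine how far the scale can be raised. For each fixed $d$, a bound of this form holds at scale $\lambda\varepsilon$ for every $\lambda<1$ and fails for every $\lambda>1$. The failure occurs already in dimension one, where a single three-valued class requires $\exp(\Omega(p\log^{1/3}p))$ experts.

The counterexample comes from a partial binary class of Littlestone dimension one. At error $\delta$, it has fractional causal covers of size $2/\delta$ and static covers of size $O(\delta^{-2}\log(1/\delta))$. Its integral causal covers nevertheless need
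$$(1/\delta)^{\Omega((\log\log(1/\delta))^{1/3})}$$
experts, even if the cover may depend on the instance tree. The proof treats the experts as cheating provers in an interactive proof with few free bits. It uses no computational assumption.

## 1 Introduction

How coarse a dimension still controls the number of experts needed to follow a function class online? Haussler's lemma [Hau95] covers a binary class of VC dimension $d$, on a sequence known in advance, by $(C/\delta)^d$ vectors. Shao and Tao [ST26] proved a counterpart in which the covering predictors cannot see the future.

A *causal expert* $g$ predicts $g_t(x_{1:t})\in[0,1]$ on round $t$. For $\mathcal F\subseteq[0,1]^{\mathcal X}$, let $N_p^{\rm dyn}(\mathcal F,\varepsilon,T)$ be the least size of a family of such experts that contains, for every $x_{1:T}$ and $f\in\mathcal F$, a member with
$$\frac1T\sum_{t=1}^T|g_t(x_{1:t})-f(x_t)|^p\le\varepsilon^p .$$
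Their theorem gives a universal constant $C$ such that, for all $1\le p<\infty$, $0<\varepsilon<1/4$ and $T$,
$$\operatorname{sfat}_{\lambda\varepsilon}(\mathcal F)\le d\quad\Longrightarrow\quad N_p^{\rm dyn}(\mathcal F,\varepsilon,T)\le(C/\varepsilon)^{pd},\tag{1}$$
with $\lambda=1/32$. They also show that the exponent $pd$ is optimal.

This leaves the scale. A larger $\lambda$ makes the hypothesis weaker, and $\lambda=2$ is the natural limit. Beyond it, all functions into an interval slightly longer than $2\varepsilon$ form a class of dimension zero with unbounded covering numbers. Below it, static $\ell_2$ covers of bounded size exist [AHMW26]. We show that the threshold for (1) is instead $\lambda=1$.

### 1.1 Our Contributions

Our lower bound holds for the sequential covering number $N_p^{\rm seq}\le N_p^{\rm dyn}$ of Rakhlin, Sridharan, and Tewari [RST15], which lets the cover depend on an instance tree. Logarithms are in base two.

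**Theorem 1 (Scale threshold).**

1. *For every $\lambda>1$ there are $c,p_0>0$ with the following property. For each $0<\varepsilon<1/4$, some countable three-valued class $\mathcal F$ has $\operatorname{sfat}_{\lambda\varepsilon}(\mathcal F)\le1$ and*
$$\sup_T N_p^{\rm seq}(\mathcal F,\varepsilon,T)\ge2^{\,c\,p(\log p)^{1/3}}\qquad(p\ge p_0).$$
2. *For every $0<\lambda<1$ and $d\ge1$, implication (1) holds with a constant $C=C(\lambda,d)$ independent of $p$, $\varepsilon$ and $T$.*

Part 1 also excludes the weaker bound $(C/\varepsilon)^{Cpd}$, however $C$ depends on $\lambda$ and $d$. It does not concern bounds whose constant depends on $p$.

**Partial classes.** A partial concept takes values in $\{0,1,*\}$. A binary vector *$\delta$-covers* it on a sequence of length $T$ if it contradicts at most $\delta T$ of the defined labels. Part 1 follows from the next theorem, which shows that the dynamic Haussler lemma has no polynomial analogue for partial classes.

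**Theorem 2 (Superpolynomial causal covers).** *There are a countable partial class $\mathcal H$ of Littlestone dimension one and a constant $c>0$ such that, for all sufficiently small $\delta$:*

1. *at every horizon, one distribution on causal experts $\delta$-covers each concept on each sequence with probability at least $\delta/2$;*
2. *on every fixed sequence, $O(\delta^{-2}\log(1/\delta))$ vectors suffice to $\delta$-cover $\mathcal H$;*
3. *on some instance tree, every sequential $\delta$-cover has at least $(1/\delta)^{c(\log\log(1/\delta))^{1/3}}$ members.*

Thus requiring only causality, or only a finite family, costs a polynomial, while requiring both does not.

We do not settle the endpoint $\lambda=1$, the exact superpolynomial rate, or whether the constant in Theorem 1(2) can be made independent of $d$.

### 1.2 Historical Context and Related Work

| Work | Class | Cover | Size at error $\delta$ |
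|---|---|---|---|
| [ST26] | total, $\operatorname{Ldim}=1$ | causal, integral | $\Theta(1/\delta)$, worst case |
| [AHMW26] | partial, $\operatorname{VCdim}=1$ | static | $\delta^{-\Theta(\log(1/\delta))}$, worst case |
| Theorem 2(1) | $\mathcal H$: partial, $\operatorname{Ldim}=1$ | causal, fractional | $O(1/\delta)$ |
| Theorem 2(2) | $\mathcal H$ | static | $O(\delta^{-2}\log(1/\delta))$ |
| **Theorem 2(3)** | $\mathcal H$ | **causal, integral** | $\delta^{-\Omega((\log\log(1/\delta))^{1/3})}$ |

**Covers of partial classes.** The closest earlier lower bound is due to Alon, Hanneke, Moran, and Waknine [AHMW26]. It is static, assumes only bounded VC dimension, and rests on classes whose exact disambiguations are superpolynomially large. Bounded Littlestone dimension rules this out, since it gives exact disambiguations of polynomial size [AHHM21]. The constructions in [CHHH23, BKT26] have bounded Littlestone dimension, but they bound the VC dimension of a disambiguation rather than its size.

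**Fractional and integral covering.** Horizon-independent fractional causal covers were constructed in [ABD+21, BDR21]. In the static setting, [AHMW26] rounds fractional covers by sampling. Theorem 2 shows that no causal rounding for partial classes loses only a polynomial in the fractional size and $1/\delta$.

**Probabilistically checkable proofs.** We borrow the following ideas:

- small amortized free-bit complexity [Hås99, SaT00];
- Fourier decoding of low-degree long codes into sums of assignments [DG13, KS14];
- the variable-by-variable descent of sum-check [LFKN92];
- certificates for vanishing on a cube [BS08];
- reading many values from one curve or surface [ALM+98, DFK+11];
- decoy questions [FK00] and multiple layers [DGKR05].

The only nonelementary result used in the lower bound is the line–point test [AS03, HKSS24], stated in Section 4.

## 2 Technical Overview

The lower bound reduces to a *hitting game*. An adversary fixes a cube $\Omega=\{0,1\}^R$ and adaptively asks queries $G:\Omega\to\mathbb F_2$. After each query, every expert answers with a bit. The experts may cooperate and have unlimited computing power. A nonempty set $A\subseteq\Omega$ *refutes* an expert if some query was constant on $A$ and the expert gave the opposite answer.

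**Proposition 3 (Online refutation).** *For all sufficiently large integers $s$, the adversary has a strategy against $2^s$ experts that asks at most $2^{\sqrt s}$ queries and then exhibits a set of density at least $2^{-O(s/(\log s)^{1/3})}$ refuting every expert.*

If $m$ queries were known in advance, $O(m\Gamma)$ experts would survive against all sets of density $1/\Gamma$. Each expert would evaluate the queries at a random point, and a union bound over the $3^m$ partial answer patterns would apply. The adversary must therefore exploit the order of play.

### 2.1 Forcing the Experts to Revise

The adversary decodes each expert's answers into *states*. A state names a point of $\Omega$ and assigns values to certain functions. The adversary discards the few points named so far and demands locally consistent evidence that the expert's point was not discarded. An expert who keeps its old state must lie. Each further challenge moves the lie to a function of fewer coordinates, so a state survives at most $R$ challenges.

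Each state is examined at $k$ widely separated time scales. The state of interest is hidden among decoys, so the expert does not know which one to protect. As a result, its $k$ reports are almost always pairwise different.

### 2.2 From Disagreement to a Large Refuting Set

One test fixes a $k$-bit hash of the true report, together with two more bits for each time scale. It costs a factor of about $2^{-3k}$ in density. The $k$ different reports rarely share a hash value, so an expert survives with probability at most $2^{-k^2/2}$. About $2s/k^2$ tests therefore refute all $2^s$ experts and leave density $2^{-O(s/k)}$. The number of queries limits $k$ to order $(\log s)^{1/3}$.

## 3 Definitions and Main Reductions

### 3.1 Dimensions and Sequential Covers

A tree $\mathbf x$ of depth $T$ assigns a label $\mathbf x_t(\sigma_{<t})$ to each prefix of a path $\sigma\in\{\pm1\}^T$. A class *shatters $\mathbf x$ at scale $\gamma$* if there is a real-valued tree $\mathbf z$ such that every path has a witness $f$ in the class with
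$$\sigma_t\bigl(f(\mathbf x_t(\sigma_{<t}))-\mathbf z_t(\sigma_{<t})\bigr)\ge\gamma/2\qquad(t\le T).$$
The largest shattered depth is $\operatorname{sfat}_\gamma$, taken to be $-1$ for the empty class. The Littlestone dimension of a partial class is defined by requiring the label $(1+\sigma_t)/2$ at level $t$ instead.

A *sequential cover* on $\mathbf x$ is a family of prediction trees that contains, for every target and path, a tree approximating the target along that path. The number $N_p^{\rm seq}(\mathcal F,\varepsilon,T)$ is the supremum over $\mathbf x$ of the least size of such a cover. Running causal experts along $\mathbf x$ shows that $N_p^{\rm seq}\le N_p^{\rm dyn}$.

### 3.2 The Partial Class

An instance is a pair $(S,\omega)$, where $S$ is a finite set of binary strings and $\omega$ is a binary string. The class $\mathcal H$ has one concept for each nonempty finite set $A$ of strings:
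$$h_A(S,\omega)=\begin{cases}1,&\omega\in A\subseteq S,\\0,&A\cap S=\varnothing,\\ *,&\text{otherwise.}\end{cases}$$
If $h_A$ and $h_{A'}$ both equal one at some instance, then $A\cap A'\ne\varnothing$, so they never take opposite defined labels. Hence no tree of depth two is shattered, and $\operatorname{Ldim}(\mathcal H)=1$.

*Proof of Theorem 2, assuming Proposition 3.* On a sequence $(S_t,\omega_t)_{t\le T}$, put $g^\tau_t=\mathbf 1\{\omega_\tau\in S_t\}$. If $h_A$ is positive on round $\tau$, then $\omega_\tau\in A$, and $g^\tau$ contradicts no label of $h_A$. Call a concept *heavy* if it has more than $\delta T$ positive rounds. The zero vector covers all other concepts.

**Part 1.** With probability $1/2$, predict zero throughout. Otherwise choose $\tau\in[T]$ uniformly, predict zero before round $\tau$, and follow $g^\tau$ from then on. This expert is causal. It covers a heavy concept whenever $\tau$ is among its first $\lfloor\delta T\rfloor+1$ positive rounds.

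**Part 2.** We use the classical double-sampling argument. Draw $2n$ independent vectors $g^\tau$ with $\tau$ uniform, where $\delta n\ge8$, and put $l=\lceil2/\delta\rceil$. The *consensus* of $l$ vectors is the partial vector defined where they all agree.

Suppose that no vector in the first half of the sample covers some heavy $h$. With conditional probability at least $1/2$, a set $Z$ of at least $\delta n/2$ draws in the second half come from positive rounds of $h$. Among $l+1$ independent picks from $Z$, the last contradicts the consensus of the others on a given round with probability at most $1/(l+1)$, by symmetry. By Markov's inequality, some consensus of $l$ members of $Z$ is covered by at least half of $Z$. This consensus extends $h$, so no draw in the first half covers it.

Now swap draws $i$ and $n+i$ independently with probability $1/2$. There are at most $(2n)^l$ consensus vectors. For each, the probability that at least $\delta n/4$ draws cover it and all covering draws land in the second half is at most $2^{-\delta n/4}$. The first half therefore fails with probability at most $2(2n)^l2^{-\delta n/4}$. This is below one for a suitable $n=O(\delta^{-2}\log(1/\delta))$.

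**Part 3.** Let $\Omega$, $m$ and $1/\Gamma$ be the cube, query bound and density in Proposition 3. Build a tree of depth $T=2m|\Omega|$ from $m$ phases. The first $|\Omega|$ levels of a phase carry a dummy instance, and their signs specify a set $S\subseteq\Omega$. The next $|\Omega|$ levels list the instances $(S,\omega)$ with $\omega\in\Omega$.

Given $2^s$ binary prediction trees, let the adversary ask a query $G$ by choosing the signs for $S=G^{-1}(1)$. A tree answers one if it predicts one on at least $|\Omega|/(2\Gamma)$ of the listed instances.

Let $A$ be the refuting set, so $|A|\ge|\Omega|/\Gamma$. Every tree answered zero for some $S\supseteq A$, or one for some $S$ disjoint from $A$. In either case it contradicts at least $|\Omega|/(2\Gamma)=T/(4m\Gamma)$ labels of $h_A$. Thus $2^s$ trees do not suffice when $\delta<1/(4m\Gamma)$.

Finally, $\log(4m\Gamma)=O(s/(\log s)^{1/3})$. We may therefore take $s=\lceil c\log(1/\delta)(\log\log(1/\delta))^{1/3}\rceil$ for a small constant $c$. ∎

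### 3.3 The Real-Valued Class

*Proof of Theorem 1(1).* Put $\beta=\min\{3/2,(1+\lambda)/2\}$, so $1<\beta<\lambda$. Obtain $\mathcal F$ from $\mathcal H$ by replacing $0,*,1$ with $0,\beta\varepsilon,2\beta\varepsilon$. Only the two extreme values can differ by at least $\lambda\varepsilon$, so $\operatorname{sfat}_{\lambda\varepsilon}(\mathcal F)\le1$.

Round an $\ell_p$ cover of $\mathcal F$ at the threshold $\beta\varepsilon$. Each contradicted label comes from an error of at least $\beta\varepsilon$, so the result is a $\beta^{-p}$-cover of $\mathcal H$. Apply Theorem 2(3) with $\delta=\beta^{-p}$. ∎

Conversely, replacing the binary predictions by $\beta\varepsilon/2$ and $3\beta\varepsilon/2$ turns a $\frac14(4/9)^p$-cover of $\mathcal H$ into an $\ell_p$ cover of $\mathcal F$ at accuracy $\varepsilon$. The static and fractional covering numbers of $\mathcal F$ are therefore only $2^{O(p)}$.

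## 4 Fourier Decoding and Low-Degree Lists

Sections 4–7 prove Proposition 3. We begin with two tools for extracting structure from arbitrary answers.

### 4.1 Decoding a View

Fix $k\ge4$. A *view* is a map $v:\Omega\to\mathbb F_2^N$. Let $\mathcal U$ be the space of functions $\mathbb F_2^N\to\mathbb F_2$ of degree at most $2k$. To *query the view* is to ask $u\circ v$ for every $u\in\mathcal U$.

Take $y^*\in v(\Omega)$, a set $\mathcal E$ of functions of degree at most $k$ that vanish at $y^*$, a linear form $\ell$, and $u\in\mathcal U$. Their *cell* is the set of $\omega$ for which $\ell$, $u$ and all members of $\mathcal E$ have the same value at $v(\omega)$ as at $y^*$. An expert *passes* if it answered correctly every query of this view that is constant on the cell.

**Lemma 4 (Decoded value).** *An expert's answers to a view determine the law of a random variable $\hat v\in\mathbb F_2^N\cup\{\bot\}$ with the following property. For all $y^*$ and $\mathcal E$ as above, and for independent uniform $\ell$ and $u$,*
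$$\Pr[\text{pass}]\le\Pr[\hat v\ne\bot\text{ and }\varphi(\hat v)=0\text{ for all }\varphi\in\mathcal E]+2^{-k}\Pr[\hat v=\bot].$$

*Proof.* Let $\psi(u)=(-1)^{\text{answer to }u\circ v}$. Draw a linear functional $\alpha:\mathcal U\to\mathbb F_2$ with probability $\hat\psi(\alpha)^2$. If $\alpha(1)=0$, set $\hat v=\bot$.

Otherwise consider the affine functions $b$ such that $\alpha(bg)=0$ whenever $\deg g\le2k-1$. They form a subspace not containing $1$, so their common zero set $H$ is a nonempty affine subspace. In affine coordinates adapted to $H$, every $u\in\mathcal U$ vanishing on $H$ is a sum of such products $bg$. Hence $\alpha(u)$ depends only on $u|_H$.

If $\dim H>k$, set $\hat v=\bot$. If $\dim H\le k$, the indicator of each point of $H$ is the restriction of a function of degree at most $k$. These indicators sum to $1$ on $H$, so one of them, say $g_0$, has $\alpha(g_0)=1$. Let $\hat v$ be the corresponding point. Then
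$$\alpha(g_0\varphi)=\varphi(\hat v)\qquad(\deg\varphi\le k).\tag{2}$$

Fix $\ell$. Let $W\subseteq\mathcal U$ be spanned by $1$, the products $\varphi g$ with $\varphi\in\mathcal E$ and $\deg g\le k$, and the products $(\ell+\ell(y^*))g$ with $\deg g\le2k-1$. Every query from $u+W$ is constant on the cell. Passing therefore implies that $\psi(u+u')(-1)^{u'(y^*)}$ is the same for all $u'\in W$. By Parseval's identity,
$$\Pr_u[\text{pass}]\le\mathbb E_u\Bigl(\mathbb E_{u'\in W}\,\psi(u+u')(-1)^{u'(y^*)}\Bigr)^2=\Pr_\alpha[\alpha(u')=u'(y^*)\text{ for all }u'\in W].$$

On the last event, $\alpha(1)=1$ and $\ell$ is constant on $H$. If $\dim H>k$, this has probability at most $2^{-k}$ over $\ell$. If $\dim H\le k$, then (2) gives $\varphi(\hat v)=0$ for all $\varphi\in\mathcal E$. Averaging over $\ell$ proves the lemma. ∎

### 4.2 Lists from the Line–Point Test

A *line oracle* assigns to each affine line in $\mathbb F_q^{n}$ a univariate polynomial of degree at most $D$ on that line. We compare it with a function $f:\mathbb F_q^n\to\mathbb F_q$ at a uniform point $x$ of a uniform line.

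**Theorem 5 ([HKSS24, Theorem 1.5]).** *There is a constant $\tau_0\in(0,1]$ such that the following holds whenever $(D/q)^{\tau_0}<\theta<\epsilon$. If a line oracle agrees with $f$ with probability at least $\epsilon$, then some polynomial of total degree at most $D$ agrees with $f$ on at least an $\epsilon-\theta$ fraction of $\mathbb F_q^n$.*

We need its standard list-decoding consequence. Let $\mathcal L(f)$ be the set of polynomials of degree at most $D$ that agree with $f$ on at least a $\theta$ fraction of points.

**Lemma 6 (List decoding).** *Suppose that $(D/q)^{\tau_0}<\theta<1/3$ and $(D+1)/q\le\theta^2/5$. Then $|\mathcal L(f)|\le2/\theta$. Moreover, for every line oracle, possibly randomized,*
$$\Pr[\text{the oracle agrees with }f\text{ at }x\text{, but no }P\in\mathcal L(f)\text{ does}]\le3\theta.$$

*Proof.* Distinct polynomials agree on at most a $D/q$ fraction of points. The agreement sets of $l=\lfloor2/\theta\rfloor+1$ list members would have a union of measure at least $l\theta-\binom l2D/q>1$. This proves the size bound.

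For the second claim it suffices to consider deterministic oracles. Let $U$ be the union of the agreement sets, and obtain $f'$ by replacing $f$ on $U$ with $x_1^{D+1}$. If the claim failed, Theorem 5 would give a polynomial $P$ of degree at most $D$ agreeing with $f'$ on measure at least $2\theta$. At most $(D+1)/q\le\theta$ of this measure lies in $U$. Thus $P$ agrees with $f$ on measure at least $\theta$ outside $U$. Then $P\in\mathcal L(f)$, which contradicts the definition of $U$. ∎

## 5 Consistent States and Level Descent

**Parameters.** Let $R$ be the least power of two that is at least $2s$, and let $\Omega=\{0,1\}^R$. Set
$$k=\lfloor\tfrac13(\log s)^{1/3}\rfloor,\qquad J=2^{k^2},\qquad B=4J^6R,\qquad L=B^k,$$
$$w=\log L+5\log(LR),\qquad n=4w+1,\qquad D=12w,\qquad M=n+4+J.$$
Let $q$ be the least power of two that is at least $(DM)^{20/\tau_0}$. Write $\mathbb F=\mathbb F_q$, and fix distinct $e_0,\dots,e_M\in\mathbb F$. The hypotheses of Lemma 6 hold with $\theta=J^{-2}$.

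The quantities $D$, $n+4$, $\log L$ and $\log q$ are polylogarithmic in $s$. For large $s$, they are all at most $J$.

### 5.1 States and Challenges

The adversary works in stages $t=1,\dots,L$. It maintains decreasing sets $\Omega_t\subseteq\Omega$ and increasing sets $\mathcal P_t\subseteq\mathcal B_t$ of Boolean functions on $\Omega$. Members of $\mathcal P_t$ are called *principal*. Initially $\Omega_1=\Omega$, $\mathcal P_1=\varnothing$, and $\mathcal B_1$ consists of the zero function and the $R$ coordinates.

A *$t$-state* is a map $y:\mathcal B_t\to\mathbb F_2$ that agrees, on any set of at most four functions, with evaluation at some point of $\Omega_t$. Its restriction $y|_{t_0}$ to $\mathcal B_{t_0}$ is a $t_0$-state for each $t_0\le t$. Its values on the coordinates form a point $\omega_y$. We say that $y$ *lies about* $G$ if $y(G)\ne G(\omega_y)$.

Let $\mathcal P_{t,j}$ consist of the members of $\mathcal P_t$ that depend only on the first $j$ coordinates. The *level* of $y$ is the least $j$ such that $y$ lies about a member of $\mathcal P_{t,j}$, or $R+1$ if there is none. States cannot lie about constants, so levels belong to $[R+1]$. Extending a state cannot raise its level.

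At the end of a stage, the adversary may *record* states from that stage or earlier ones. Section 6 specifies which, and records at most $2^{R-1}$ states in total. The adversary then passes from stage $t$ to stage $t+1$ as follows.

1. It sets $\Omega_{t+1}=\Omega\setminus\{\omega_y:y\text{ recorded}\}$ and adds the indicator of $\Omega_{t+1}$ as a principal function.
2. For each $t_0\le t$ and $j\in[R]$, it chooses $R$ subsets of $\mathcal P_{t_0,j}$ so that every recorded $t_0$-state of level $j$ lies about an odd number of members of at least one subset. Such a choice exists, since random subsets fail for a given state with probability $2^{-R}$.
3. For each chosen subset, it adds the successive partial sums of its members to $\mathcal B_{t+1}$, including the total $F$. It also adds, as principal functions, the two functions $F^0,F^1$ obtained from $F$ by fixing coordinate $j$.

At most $L^2R^2$ subsets are chosen in all. Consequently,
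$$|\mathcal P_L|\le3L^2R^2,\qquad|\mathcal B_L|\le(LR)^5,\qquad|\Omega_L|\ge|\Omega|/2 .$$

**Lemma 7 (Level descent).** *If $y$ has been recorded by the end of stage $t$, then every $(t+1)$-state $y'$ extending $y$ has a strictly smaller level.*

*Proof.* We have $\omega_{y'}=\omega_y\notin\Omega_{t+1}$, yet $y'$ must assign one to the indicator of $\Omega_{t+1}$. This lie settles the case of level $R+1$.

If $y$ has level $j\le R$, take a subset from step 2 containing an odd number of its lies. Consistency along the partial sums shows that $y'(F)$ is the sum of the values of $y$ on the subset. Hence $y'(F)\ne F(\omega_y)$.

Let $b=(\omega_y)_j$. Consistency on $F$, $F^0$, $F^1$ and coordinate $j$ gives $y'(F^b)=y'(F)$. Since $F^b(\omega_y)=F(\omega_y)$, the state $y'$ lies about $F^b\in\mathcal P_{t+1,j-1}$. ∎

### 5.2 Polynomial Certificates

Identify $\{0,1\}^w$ with $[L]\times[(LR)^5]$, using the first $\log L$ bits for the first component, and call its elements *names*. At stage $t$, the name $(t_0,i)$ denotes the $i$th member of $\mathcal B_{t_0}$ if $t_0\le t$ and that member exists. Every other name denotes the zero function.

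Write $X=(X_1,\dots,X_n)$ as four blocks $X^{(1)},\dots,X^{(4)}$ of length $w$, followed by $X_n$. Let $\Phi_t(X^{(1)},\dots,X^{(4)},Z_1,\dots,Z_4)$ be the multilinear polynomial over $\mathbb F$ with the following values on Boolean inputs. It is zero if some point of $\Omega_t$ gives the four named functions the values $Z_1,\dots,Z_4$, and it is one otherwise.

For a polynomial $P$ in $n+1$ variables, put $Y_P(Z)=P(e_0,Z,0,\dots,0)$ for $Z\in\mathbb F^w$. Call $P$ a *$t$-certificate* if $\deg P\le D$ and
$$\begin{aligned}&X_n\,\Phi_t\bigl(X^{(1)},\dots,X^{(4)},Y_P(X^{(1)}),\dots,Y_P(X^{(4)})\bigr)\\&\qquad+(1+X_n)\bigl(Y_P(X^{(1)})^2+Y_P(X^{(1)})\bigr)=\sum_{i=1}^n(X_i^2+X_i)\,P(e_i,X).\end{aligned}\tag{3}$$

**From certificates to states.** The right side of (3) vanishes on $\{0,1\}^n$. Taking $X_n=0$ shows that $Y_P$ is Boolean on names. Taking $X_n=1$ shows that its values at any four names are realized in $\Omega_t$. In particular, two names of one function receive the same value. Thus $P$ defines a $t$-state $y_P$.

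If $P'$ is a $t'$-certificate with $t'\ge t$ and
$$Y_P(t,\cdot)=Y_{P'}(t,\cdot),\tag{4}$$
then $y_{P'}$ extends $y_P$.

**Honest certificates.** For $\omega\in\Omega_t$, let $Y$ be the multilinear polynomial that takes the value $G(\omega)$ at each name of $G$. With $Y$ in place of $Y_P$, the left side of (3) has degree at most $8w+1$ and vanishes on $\{0,1\}^n$. Dividing by the polynomials $X_i^2+X_i$ leaves a multilinear remainder, which must be zero. The left side therefore equals $\sum_i(X_i^2+X_i)Q_i$ with $\deg Q_i\le8w-1$.

Interpolate $Y(X^{(1)}),Q_1,\dots,Q_n$ at $e_0,\dots,e_n$ in a new first variable. This gives a $t$-certificate $P_t^\omega$, of degree at most $n+8w-1=D$. Honest certificates for the same $\omega$ satisfy (4). For $\omega\notin\Omega_t$, set $P_t^\omega=0$.

## 6 Layered Views and Forced Disagreement

### 6.1 The Queries

A view is specified by stages $t_1,\dots,t_J$, a point $r\in\mathbb F^n$, and a nonconstant parametrized line $\xi:\mathbb F\to\mathbb F^{n+1}$. Let $r'$ consist of the first $5\log(LR)$ coordinates of $r$. List the following $M$ points as $\zeta_1,\dots,\zeta_M$:
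$$(e_i,r)\ \ (i\in[n]),\qquad(e_0,r^{(i)},0,\dots,0)\ \ (i\in[4]),\qquad(e_0,t_j,r',0,\dots,0)\ \ (j\in[J]).$$

Let $\Sigma(a,b)$ be the Lagrange interpolant in $a$ with $\Sigma(e_0,b)=\xi(b)$ and $\Sigma(e_i,b)=\zeta_i$ for $i\in[M]$. Define
$$v(\omega)=\bigl(P_{t_1}^\omega\circ\Sigma,\dots,P_{t_J}^\omega\circ\Sigma\bigr).$$
Each of these $J$ *slots* holds a polynomial of degree at most $DM$ in $a$ and at most $D$ in $b$. Writing the coefficients in a basis of $\mathbb F$ over $\mathbb F_2$ takes
$$N=J(DM+1)(D+1)\log q<J^6$$
bits.

Given any tuple $(g_1,\dots,g_J)$ of this shape, regard $g_j(e_i,0)$ as the claimed value of the $j$th certificate at $\zeta_i$. The tuple is *valid* if these claimed values satisfy:

- identity (3) for stage $t_j$ at $X=r$, for every slot $j$;
- identity (4) with $t=t_j$ at $r'$, for all slots $j,j'$ with $t_j\le t_{j'}$.

Validity is a system of equations of degree at most four in the $N$ bits. It holds for $v(\omega)$ whenever $\omega\in\Omega_L$.

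For $i\in[k]$, divide $[L]$ into consecutive *$i$-blocks* of length $B^i$. In the last stage of each $i$-block, the adversary queries every view whose stages all lie in that block. These are the views of *layer $i$*. Views in different layers are queried separately, and there are no other queries.

There are at most $kL^Jq^{3n+2}\le2^{5J^2}$ views. Also $\dim\mathcal U\le(N+1)^{2k}\le2^{12k^3}\le s^{4/9}$. For large $s$, the number of queries is therefore at most $2^{\sqrt s}$.

### 6.2 The Recorded States

A *layer-$i$ sample* is drawn as follows. Choose a uniform $i$-block and independent uniform stages $t_1,\dots,t_J$ in it. Then choose, independently and uniformly, the point $r$, the line $\xi$, a slot $j\in[J]$, and
$$a\in\mathbb F\setminus\{e_1,\dots,e_M\},\qquad b\in\mathbb F .$$
The *anchor* of the sample is $(t,x)=(t_j,\Sigma(a,b))$.

Given the stages, $r$ and $a$, the map $\Sigma(a,\cdot)$ is a fixed translate of a fixed nonzero multiple of $\xi$. It is therefore a uniform parametrized line. In particular, the anchor is uniform on $[L]\times\mathbb F^{n+1}$ in every layer.

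Fix an expert, and draw the decoded value of the sampled view as in Lemma 4. If it is a valid tuple $(g_1,\dots,g_J)$, the *report* is $g_j(a,b)$. Otherwise there is no report.

A field element is *$i$-popular at $(t,x)$* if, conditional on this anchor, it is the layer-$i$ report with probability at least $1/J$. For each $i$ and $t$, choose functions $f_1,\dots,f_J:\mathbb F^{n+1}\to\mathbb F$ whose values at every $x$ include all the popular elements. Put
$$\mathcal L^i_t=\mathcal L(f_1)\cup\dots\cup\mathcal L(f_J),\qquad\text{so that}\qquad|\mathcal L^i_t|\le\Lambda:=2J^3.$$

This list depends only on the answers to the layer-$i$ views of the block containing $t$. It is therefore known at the end of that block. At that moment, the adversary records $y_P$ for every $t$-certificate $P\in\mathcal L^i_t$, and it does so for every expert. At most $2^skL\Lambda\le2^{R-1}$ states are recorded, as required. This completes the description of the strategy.

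### 6.3 Reports from Different Layers Disagree

From now on, fix a completed play. All answers and lists are then fixed, and probabilities refer only to fresh sampling. Choose a uniform anchor. Conditional on it, draw one sample and one decoded value from each layer, independently across layers.

**Lemma 8 (Forced disagreement).** *For every expert and all $i<i'$, the probability that layers $i$ and $i'$ both give reports and these reports are equal is at most $8/J$.*

*Proof.* By conditional independence, the reports coincide at an element that is not $i$-popular with probability at most $1/J$. It remains to show that the layer-$i'$ report is $i$-popular with probability at most $7/J$.

Consider the layer-$i'$ sample. Call a slot $j$ *old* if the decoded value is valid and $g_j=P\circ\Sigma$ for some $P\in\mathcal L^i_{t_j}$.

**A popular report usually comes from an old slot.** Condition on the stages, $r$, $j$ and $a$. The polynomial $g_j(a,\cdot)$, taken to be zero if decoding gives $\bot$, defines a randomized line oracle evaluated on the uniform line $\Sigma(a,\cdot)$. Apply Lemma 6 to each of $f_1,\dots,f_J$. Outside an event of probability $3J\theta=3/J$, a popular report equals $P(x)$ for some $P\in\mathcal L^i_{t_j}$.

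The pair $(a,b)$ is independent of the view, the slot and the decoded value. If $P\circ\Sigma\ne g_j$, these polynomials agree at $(a,b)$ with probability at most
$$\frac{DM}{q-M}+\frac Dq\le\frac{3DM}q .$$
Since $3\Lambda DM/q\le1/J$, the report is popular while its slot is not old with probability at most $4/J$.

**Two old slots are rare.** For polynomials of degree at most $D$, identities (3) and (4) have degree at most $5D$. Given the stages, the lists do not depend on $r$. By the Schwartz–Zippel lemma, the probability that some false identity among list members passes its check at $r$ or $r'$ is at most
$$(J\Lambda+J^2\Lambda^2)\,\frac{5D}q\le\frac1J .$$

Call a pair $t\le t'$ *linked* if there are a $t$-certificate $P\in\mathcal L^i_t$ and a $t'$-certificate $P'\in\mathcal L^i_{t'}$ such that $y_{P'}$ extends $y_P$. Outside the event just bounded, the stages of any two old slots are linked.

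Fix $t'$ and $P'$, and write $y'=y_{P'}$. Suppose that $t$ is linked to $t'$ through $P'$ and lies in an $i$-block $[t_-,t_+]$ with $t_+<t'$. The state $y'|_t$ was recorded at the end of stage $t_+$. Lemma 7 gives
$$\operatorname{level}(y'|_{t_++1})<\operatorname{level}(y'|_t)\le\operatorname{level}(y'|_{t_-}).$$
The level can drop across at most $R$ blocks. Counting also the block of $t'$, at most $\Lambda(R+1)B^i$ stages $t\le t'$ are linked to $t'$.

The $J$ sampled stages are independent and uniform in a block of length at least $B^{i+1}$. Some two of them are therefore linked with probability at most $J^2\Lambda(R+1)/B\le1/J$. Hence two old slots occur with probability at most $2/J$.

**The chosen slot is hidden.** The index $j$ is independent of the view and its decoded value. When at most one slot is old, the chosen slot is old with probability at most $1/J$.

The three contributions sum to $7/J$. ∎

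## 7 Free-Bit Counting and the Refuting Set

*Proof of Proposition 3.* Fix a surjective $\mathbb F_2$-linear map $\Pi:\mathbb F\to\mathbb F_2^k$. For independent uniform $c_0,\dots,c_{k-1}\in\mathbb F$, define the hash
$$\eta(z)=\Pi\bigl(c_0+c_1z+\dots+c_{k-1}z^{k-1}\bigr).$$
Its values at any $k$ distinct points are independent and uniform. Each output bit has degree less than $k$ in the bits of $z$.

**One test.** A *test* consists of an anchor $(t,x)$ and samples from all $k$ layers as in Section 6.3, a hash $\eta$, and independent uniform pairs $(\ell_i,u_i)$ as in Lemma 4. Let $v_i$ be the view sampled in layer $i$. The *signature* of $\omega$ is the $3k$-bit string
$$\eta\bigl(P_t^\omega(x)\bigr),\qquad\ell_i(v_i(\omega)),\quad u_i(v_i(\omega))\qquad(i\in[k]).$$

Fix $\omega^*\in\Omega_L$. For the $i$th view, use $y^*=v_i(\omega^*)$. Let $\mathcal E_i$ consist of the validity equations and the $k$ bit equations
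$$\eta\bigl(g_j(a,b)\bigr)=\eta\bigl(P_t^{\omega^*}(x)\bigr),$$
where $j,a,b$ come from the $i$th sample. These equations have degree at most $k$ and hold at $y^*$. Every $\omega\in\Omega_L$ with the signature of $\omega^*$ belongs to all $k$ resulting cells.

Fix an expert, and condition on the samples and the hash. The pairs $(\ell_i,u_i)$ are independent. By Lemma 4, the probability of passing all $k$ cells is at most $\mathbb E\prod_i\chi_i$, where the decoded values are independent and
$$\chi_i=\begin{cases}2^{-k},&\text{if the decoded value is }\bot,\\1,&\text{if there is a report and its hash is }\eta(P_t^{\omega^*}(x)),\\0,&\text{otherwise.}\end{cases}$$

We now average over the samples and the hash. By Lemma 8, two reports coincide with probability at most $4k^2/J$. Otherwise, a nonzero product has some number $e$ of values $\bot$ and $k-e$ distinct reports with a common hash. Its expectation over $\eta$ is at most $2^{-ke}2^{-k(k-e-1)}=2^{k-k^2}$. The expert therefore passes the test with probability at most
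$$(4k^2+2^k)\,2^{-k^2}\le2^{-k^2/2}.$$

**Repetition.** Choose $\omega^*$ uniformly in $\Omega_L$, and draw $\nu=\lceil2(s+1)/k^2\rceil$ independent tests. With probability at least $1/2$, none of the $2^s$ experts passes them all.

The signatures partition $\Omega_L$ into at most $2^{3k\nu}$ parts, and this partition does not depend on $\omega^*$. With probability at least $3/4$, the part $A$ containing $\omega^*$ has size at least $2^{-3k\nu-2}|\Omega_L|$.

Choose an outcome on which both events hold. The set $A$ lies in every cell of every test, so it refutes every expert. Its density in $\Omega$ is at least
$$2^{-3k\nu-3}=2^{-O(s/(\log s)^{1/3})}.\qquad∎$$

This completes the proofs of Theorem 2 and Theorem 1(1).

## 8 Matching Upper Bound

We now prove Theorem 1(2). The *rank* of a class means its dimension at scale $\gamma\in(0,1)$. We use two results of Shao and Tao for classes of rank at most $d$.

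- **Pointwise cover** [ST26, Lemmas 13 and 14]. A family of at most $[2e(1+T/d)]^d$ causal experts approximates every target to within $\gamma$ on every round.
- **Coarse cover** [ST26, Proposition 2 and Lemma 9]. For every $Q_0>32$, a family of at most $(C_0Q_0)^d$ causal experts approximates every target to within $9\gamma$ outside at most $T/(8Q_0)$ rounds. Here $C_0$ is universal.

### 8.1 An Outlier Cover at Radius $\gamma$

**Proposition 9 (Fine cover).** *For each $d\ge1$ there is $C_d$ such that the following holds. If $\mathcal F$ has rank at most $d$ and $Q\ge2$, then a family of at most $Q^{C_d}$ causal experts contains, for every target and sequence, an expert whose error exceeds $\gamma$ on at most $T/Q$ rounds.*

*Proof.* Put $n=\lceil(2d+1)Q\rceil$. If $T\le n$, use the pointwise cover. Otherwise divide the rounds into $n$ consecutive nonempty blocks of length at most $2T/n$.

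**Centers.** We use the center rule of [ST26]. For nonempty $V\subseteq\mathcal F$, let $z_-$ be the infimum of those $z\in[0,1]$ for which $\{f\in V:f(x)\le z\}$ has the rank of $V$. Let $z_+$ be the corresponding supremum for $\{f\in V:f(x)\ge z\}$. Then $z_+-z_-\le\gamma$, since otherwise two shattered trees could be joined below $x$. Put $a(V,x)=(z_-+z_+)/2$ and $a(\varnothing,x)=0$, and define
$$V_x^\pm=\{f\in V:\pm(f(x)-a(V,x))>\gamma/2\}.$$
Members of $V_x^-$ satisfy $f(x)<z_-$, and a shattered tree needs only finitely many witnesses. Thus $V_x^-$ has smaller rank than a nonempty $V$, and the same holds for $V_x^+$.

**Ensembles.** An *ensemble of order $j$* is a finitely supported distribution $\mu$ on subclasses of rank at most $d-j$. Set $\rho_0=1$ and $\rho_{j+1}=\rho_j^4/(256n)$. The ensemble *holds* $f$ if $A_f=\{V:f\in V\}$ has measure at least $\rho_j$. The point mass at $\mathcal F$ has order zero and holds every target. An ensemble of order $d+1$ holds none.

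Suppose that $\mu$ has order $j$ and holds $f$, and put $\kappa=\rho_j^2/8$. Two subclasses *conflict* if their centers differ by more than $\gamma$ at some $x\in\mathcal X$. A set $A$ of subclasses is *coherent* if the conflicting pairs in $A\times A$ have $\mu\otimes\mu$-measure less than $\kappa^2$.

**The incoherent case.** Here we use a form of the tournament step of Bun, Livni, and Moran [BLM20]. Draw $V,W$ independently from $\mu$. If they conflict, fix a point $x$ witnessing this and output one of the four classes $V_x^\pm,W_x^\pm$ uniformly. Otherwise output $\varnothing$.

A function in $V\cap W$ belongs to at least one of these four classes. If $A_f$ is not coherent, the output therefore contains $f$ with probability at least $\kappa^2/4\ge\rho_{j+1}$. Its law is an ensemble of order $j+1$ holding $f$.

**The coherent case.** Fix a maximal collection of disjoint coherent sets $A_1,A_2,\dots$, each of measure at least $\rho_j/2$. There are at most $2/\rho_j$ of them, and they depend only on $\mu$. If $A_f$ is coherent, its part outside their union has measure less than $\rho_j/2$. Hence $\mu(A_f\cap A_i)\ge2\kappa$ for some $i$.

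Let $z_i(x)$ be the least $z$ with $\mu\{V\in A_i:a(V,x)\le z\}\ge\kappa$. The members of $A_i$ with center below $z_i(x)$ have measure less than $\kappa$. By coherence, so do those with center above $z_i(x)+\gamma$. Predict $z_i(x)+\gamma/2$, truncated to $[0,1]$.

If this prediction has error greater than $\gamma$, then $f\in V_x^+\cup V_x^-$ for a set of $V$ of measure at least $\kappa$. Call a block *bad* if such errors occur on at least a $1/n$ fraction of its rounds. At the end of a bad block, pass to the law of $V_{x_t}^\pm$, where $V\sim\mu$ and the round $t$ in the block and the sign are uniform. This class contains $f$ with probability at least $\kappa/(2n)\ge\rho_{j+1}$, so the new ensemble holds $f$.

**Counting.** An expert is given by one instruction for each order $j=0,\dots,d$. The instruction either applies the tournament step, or names an index $i$ together with the block after which to update, possibly never. An expert whose instruction cannot be carried out predicts zero. These experts are deterministic and causal, and there are at most $(5n/\rho_d)^{d+1}\le Q^{C_d}$ of them.

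For each target and sequence, one expert follows the appropriate case at every order and updates after each bad block. Its ensemble always holds the target, so it meets at most $d$ bad blocks. Its error exceeds $\gamma$ on at most $(2d+1)T/n\le T/Q$ rounds. ∎

### 8.2 Combining the Two Radii

*Proof of Theorem 1(2).* Put
$$\gamma=\lambda\varepsilon,\qquad Q_0=\frac{32}{(1-\lambda)\varepsilon^p},\qquad Q=\frac{2\cdot18^p}{1-\lambda}.$$
For each pair of a coarse expert and a fine expert, project the fine prediction onto the interval of radius $9\gamma$ around the coarse prediction.

Consider the pair that witnesses a given target. When the coarse expert is accurate, the target value lies in this interval. The projection then does not increase the error, and the error is at most $18\gamma$. On all other rounds the error is at most one. The mean $p$th-power error is therefore at most
$$\gamma^p+\frac{(18\gamma)^p}{Q}+\frac1{8Q_0}\le\varepsilon^p\Bigl(\lambda+\frac{1-\lambda}2+\frac{1-\lambda}{256}\Bigr)\le\varepsilon^p .$$
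The number of pairs is at most $(C_0Q_0)^dQ^{C_d}\le(C/\varepsilon)^{pd}$ for a suitable $C=C(\lambda,d)$. ∎

## References

- [ABD+21] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC 2021.
- [AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.
- [AHMW26] N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336.
- [ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.
- [AS03] S. Arora, M. Sudan. Improved low-degree testing and its applications. Combinatorica, 2003.
- [BDR21] A. Block, Y. Dagan, A. Rakhlin. Majorizing measures, sequential complexities, and online learning. COLT 2021.
- [BKT26] R. Bourneuf, A. Kiladjian, S. Thomassé. Ramsey obstructions to disambiguation. arXiv:2609.16359.
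- [BLM20] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
- [BS08] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. SIAM J. Comput., 2008.
- [CHHH23] T.-M. Cheung, H. Hatami, P. Hatami, K. Hosseini. Online learning and disambiguations of partial concept classes. ICALP 2023.
- [DFK+11] I. Dinur, E. Fischer, G. Kindler, R. Raz, S. Safra. PCP characterizations of NP: toward a polynomially-small error-probability. Comput. Complexity, 2011.
- [DG13] I. Dinur, V. Guruswami. PCPs via low-degree long code and hardness for constrained hypergraph coloring. FOCS 2013.
- [DGKR05] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput., 2005.
- [FK00] U. Feige, J. Kilian. Two-prover protocols—low error at affordable rates. SIAM J. Comput., 2000.
- [Hås99] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. Acta Math., 1999.
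- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. JCTA, 1995.
- [HKSS24] P. Harsha, M. Kumar, R. Saptharishi, M. Sudan. An improved line-point low-degree test. FOCS 2024; arXiv:2311.12752.
- [KS14] S. Khot, R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. FOCS 2014.
- [LFKN92] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. J. ACM, 1992.
- [RST15] A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. PTRF, 2015.
- [SaT00] A. Samorodnitsky, L. Trevisan. A PCP characterization of NP with optimal amortized query complexity. STOC 2000.
- [ST26] S. Shao, D. Tao. A sharp dynamic Haussler lemma. arXiv:2610.29898.
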